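# Identifiability of Curvilinear Distance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A curvilinear distance metric projects two points onto several curves and sums the weighted squared arc lengths between the projections. We ask whether similarity data determine these curves. For regular polynomial curves through the origin of $\mathbb R^d$, $d\ge2$, we prove that noiseless similar/dissimilar labels near a single nondegenerate point of the decision boundary determine every non-straight curve and its weight relative to the threshold. The only further assumption is that one curve has non-algebraic arc length. The number and degrees of the curves are arbitrary and unknown. With local triplet comparisons, the arc-length assumption is unnecessary. For generic models of fixed size with at least two curves, any consistent learner over a compact class of such models recovers the parameter tensor, up to finitely many symmetries, at the optimal rate $1/N$ from $N$ random labels. Given exact derivatives of the distance, an algorithm separates the individual features with polynomially many operations and one univariate root computation. For real-analytic curves, exact local distances determine the families of normal hyperplanes.

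## 1 Introduction

Metric learning is used both to predict similarities and to describe the geometry behind them. The second use requires identifiability: models that explain the same data should describe the same geometry.

For linear metrics the situation is understood. A Mahalanobis matrix $M=PP^\top$ can be learned and recovered from comparisons [11, 19]. The columns of $P$ cannot, since $P$ may be multiplied by any orthogonal matrix. A similar ambiguity persists for nonlinear models. Ordinal embedding determines a configuration up to similarity [1, 9], and discriminative or contrastive training determines features up to a linear or orthogonal map [14, 23]. Individual features have been isolated under further assumptions on the latent variables, such as sparsity or non-negativity [22]. Guarantees for kernel metrics [18] and latent Riemannian metrics [17] concern the distance rather than its components.

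Chen et al. [4] regarded the columns of $P$ as straight *measurer lines* and replaced them by polynomial curves, obtaining Curvilinear Distance Metric Learning (CDML). Their purpose was to learn the geometry of the sample space, and they interpreted the fitted curves accordingly. Their theorems concern fitting, generalization and the metric axioms, and leave open whether entirely different curves could explain the same labels. Projection onto an unknown curve has since been studied in regression [8, 15, 20]. Those works treat one curve with real-valued responses, and estimate the regression function or the local direction in the sampled region. We know of no earlier identifiability theorem for several curves.

We show that curvature removes the rotational ambiguity. The arc-length feature of a curve has complex singularities along its focal set, and no other curve can cancel them. Reading parameters from complex singularities is an idea that Fefferman [7] used for neural networks with real-valued outputs. Binary labels reveal only one level set of the distance, so we combine that idea with a transcendence argument in the style of Ax [2]. Our contributions are as follows, the first three for regular polynomial curves.

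**(I).** Any nondegenerate piece of the decision boundary determines all the curves, provided one has non-algebraic arc length. Local triplet comparisons determine them without this proviso.

**(II).** For generic models of fixed size with at least two curves, consistent learning over a compact class recovers the tensor from noiseless labels at rate $1/N$.

**(III).** Given exact derivatives of the distance, an algorithm separates the features of every model, even when they outnumber the dimensions.

**(IV).** For real-analytic curves, exact distances determine the normal hyperplanes.

**Notations.** Throughout, $d\ge2$. A *Nash function* is a real-analytic function that is algebraic over the rational functions. Functions are *independent modulo* a vector space if no nontrivial real linear combination of them lies in that space. "General" means outside a proper algebraic or analytic subset.

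## 2 Recovering the Measurer Lines

We first describe the geometry of one feature, then formulate the recovery problem and give an algorithm.

### 2.1 A Geometric Interpretation of the Features

A *measurer* is a polynomial map $\theta:\mathbb R\to\mathbb R^d$ with $\theta(0)=0$ that is *regular*, meaning $\theta'(t)\neq0$ for real $t$. Following [4], let $T(x)$ be the smallest minimizer of $\|\theta(t)-x\|$. Put
$$P=\|\theta'\|^2,\qquad \ell(t)=\int_0^t\sqrt P,\qquad \varphi=\ell\circ T,\qquad E(t,x)=\langle\theta(t)-x,\theta'(t)\rangle .$$
The normal hyperplane at $t$ is $L(t)=\{x:E(t,x)=0\}$.

By the polynomial form of Lüroth's theorem, $\theta=\eta\circ q$ for real polynomials $\eta,q$, where $q(0)=0$ and the coordinates of $\eta$ generate $\mathbb R(t)$. Regularity makes $q$ a diffeomorphism of $\mathbb R$, so replacing $\theta$ by $\eta$ preserves arc lengths. We therefore take $\theta$ to be *proper*, that is, $\mathbb R(\theta)=\mathbb R(t)$. A proper measurer of degree at least two is called a *curve*. It is not contained in a line. Two curves are *the same* if they differ by a substitution $t\mapsto\alpha t+\beta$.

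A point $x$ is *regular* if its minimizer is unique and $\partial_tE(T(x),x)\ne0$. Regular points form an open semialgebraic set. Its complement is null, by almost-everywhere uniqueness of nearest points, finiteness of the self-intersections, and Sard's theorem. On a ball $U$ of regular points, $T$ is Nash and
$$\nabla\varphi(x)=\frac{\sqrt{P(T)}\,\theta'(T)}{\partial_tE(T,x)}. \tag{1}$$
The level sets of $\varphi$ in $U$ are the flat sections $L(t)\cap U$. The denominator in Eq. (1) vanishes on the envelope of these hyperplanes, called the focal set. A straight line has no focal set.

### 2.2 Problem Establishment

A *model* is a nonempty finite list of measurers. Its squared distance is $D(x,y)=\sum_i s_i(\varphi_i(x)-\varphi_i(y))^2$, where $s_i=\ell_i(1)^2$ is computed in the original parametrization [4]. We collect the straight measurers and merge repeated curves. At regular points this gives
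$$D(x,y)=(x-y)^\top M(x-y)+\sum_{i=1}^n w_i\,\Delta_i^2,\qquad \Delta_i=\varphi_i(x)-\varphi_i(y), \tag{2}$$
with $M\succeq0$, weights $w_i>0$ and distinct curves $\theta_1,\dots,\theta_n$.

**Definition 1.** *Two models are* proportional with ratio $\kappa>0$ *if they have the same curves, $\widetilde w_i=\kappa w_i$ for all $i$, and $\widetilde M=\kappa M$.*

With threshold $\tau>0$, the label of a pair is $\mathbf 1[D(x,y)\le\tau]$. Labels are informative where they change.

**Definition 2.** *A* boundary pair *is a pair of regular points at which $D=\tau$, $\nabla_xD\ne0$ and $\nabla_yD\neq0$.*

**Definition 3.** *A curve is* transcendental *if its arc length $\ell$ is not an algebraic function.*

Every model containing a curve has boundary pairs for every $\tau$. A curve is transcendental whenever $P$ has no repeated complex root, which covers every parabola and almost every curve of each degree. Both facts are proved in Lemma 4. The exceptions include the Pythagorean-hodograph curves [6]; see [16] for algebraic arc length in the plane.

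### 2.3 Recovery Algorithm

As in classical multidimensional scaling, distances give the feature vector up to rotation. To undo the rotation, we turn a line about a fixed point. When the line lies in a normal hyperplane of $\theta_i$, the $i$-th feature is constant along it and a matrix of derivatives loses rank.

---

**Algorithm 1** Separating the features by rotating a line.

**Input:** A ball $U$ of regular points; an oracle for derivatives of $D$ on $U\times U$; a bound $m\ge n$.

**Initialize:** Draw $x_0$ uniformly from $U$, and independent standard Gaussian vectors $u_0,u_1$. Let $\Pi=x_0+\operatorname{span}(u_0,u_1)$.

1). Form $C_{kl}=-\frac12\partial_{x,u_0}^{k+1}\partial_{y,u_0}^{l+1}D(x_0,x_0)$ for $1\le k,l\le m$. Set $n=\operatorname{rank}C$ and factor the leading $n\times n$ block as $SS^\top$.

2). Define $\Phi(y)=S^{-1}g(y)$, where $g_k(y)=-\frac12\partial_{x,u_0}^{k+1}\big[D(x,y)-D(x,x_0)\big]_{x=x_0}$ for $1\le k\le n$.

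3). Let $J(z)$ be the $n\times n$ matrix with rows $\partial_{u_0+zu_1}^{k+1}\Phi(x_0)^\top$. At each real root of $\det J$ where the kernel is one-dimensional, take a unit kernel vector $v$.

4). Keep $f=\langle v,\Phi\rangle$ if $f_{11}f_2^2-2f_{12}f_1f_2+f_{22}f_1^2=0$ at a fresh uniform point of $\Pi\cap U$. Subscripts denote partial derivatives in $\Pi$.

**Output:** The retained functions, without repetitions up to sign.

---

## 3 Theoretical Analysis

This section states the results on identifiability, estimation and computation. The proofs are in the supplementary material.

### 3.1 Identifiability

Our main theorem compares two models whose numbers of measurers and degrees may differ.

**Theorem 1.** *Let $D$ be a model with at least one transcendental curve, and let $(x_0,y_0)$ be a boundary pair for the threshold $\tau$. Let $\widetilde D$ be any model and $\widetilde\tau>0$. If*
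$$\mathbf 1[D\le\tau]=\mathbf 1[\widetilde D\le\widetilde\tau]$$
*almost everywhere in some neighborhood of $(x_0,y_0)$, then the models are proportional with ratio $\widetilde\tau/\tau$. In particular, their labels agree almost everywhere on $\mathbb R^d\times\mathbb R^d$.*

Thus the labels determine each whole curve, including arcs onto which no observed point projects. An overparameterized learner that reproduces them contains no spurious curve. The conclusion cannot be strengthened, since proportional models produce the same labels after rescaling the threshold.

For triplet supervision, no condition on arc length is needed.

**Theorem 2.** *Let $D$ be a model with at least one curve, $\widetilde D$ any model, and $U,V\subset\mathbb R^d$ nonempty open sets. If*
$$D(x,y)<D(x,z)\iff\widetilde D(x,y)<\widetilde D(x,z)$$
*for almost all $(x,y,z)\in U\times V\times V$, then the models are proportional.*

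### 3.2 Estimation Bound

As in [4], store the coefficients of $m$ measurers of degree $c$ in a tensor $\mathcal M\in\mathbb R^{m\times d\times c}$. Fix $m,c\ge2$. Let $\mathcal G$ be the set of tensors whose curves are distinct and whose polynomials $P_i$ each have $2c-2$ distinct roots. Its complement is null. The root condition implies that $\theta_i'$ has no complex zero, so these measurers are regular and proper.

Write $[\mathcal M^*]$ for the tensors in $\mathcal G$ with the same curves and weights as $\mathcal M^*$. This set is finite. Indeed, in $\theta_i(\alpha t+\beta)$ the condition $\theta_i(\beta)=0$ leaves finitely many $\beta$, and the weight then leaves two values of $\alpha$.

**Theorem 3.** *Let $\mathcal K\subset\mathcal G$ be compact, $\mathcal M^*\in\mathcal K$ and $\tau>0$. Draw $N$ independent pairs from a density bounded below near a boundary pair of $\mathcal M^*$, and label them by $\mathcal M^*$ with threshold $\tau$. There is a constant $C$, independent of $N$ and $\delta\in(0,1)$, for which the following holds with probability at least $1-\delta$. Every $\mathcal M\in\mathcal K$ that reproduces the $N$ labels with threshold $\tau$ satisfies*
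$$\min_{\mathcal M'\in[\mathcal M^*]}\|\mathcal M-\mathcal M'\|_{\mathrm F}\le \frac{C\log(2/\delta)}{N}.$$

The constant depends on the instance, on $\mathcal K$ and on the density. The order $1/N$ cannot be improved. For uniform pairs in a small ball about a boundary pair, replacing $\theta_1(t)$ by $\theta_1((1+\epsilon)t)$ changes a label with probability $O(\epsilon)$. Hence $o(1/\epsilon)$ labels cannot distinguish the two tensors.

### 3.3 Correctness of the Algorithm

**Theorem 4.** *For every model with $n\ge1$ curves, Algorithm 1 returns, with probability one, exactly the functions $\psi_i=\sqrt{w_i}\,(\varphi_i-\varphi_i(x_0))$ on $U$, up to order and sign. It uses $O(m^3)$ oracle calls, polynomially many exact arithmetic operations and square roots, and the real roots of one polynomial of degree at most $n(n+3)/2$.*

The matrix $M$ then follows from Eq. (2). The model need not be generic, and $n$ may exceed $d$. We make no claim about numerical conditioning.

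### 3.4 Analytic Measurer Lines

CDML can also be implemented with non-polynomial curves [4]. In the next theorem only, measurers may be any regular real-analytic maps.

**Theorem 5.** *Consider two models with regular real-analytic measurers. Let $U$ be a ball on which every $T_i$ is analytic and $\partial_tE_i(T_i(x),x)\ne0$. Suppose $D=\widetilde D$ on $U\times U$. Then $M=\widetilde M$, and the non-straight measurers of the two models define the same set of foliations of $U$ by normal hyperplanes. Each foliation contributes the same partial sum to $D$ and to $\widetilde D$.*

## 4 Conclusion

Straight measurer lines are determined only through their Mahalanobis matrix. Regular polynomial curves are determined individually by local triplets, and by local binary labels when one arc length is non-algebraic. For noiseless data generated by the model, this justifies reading the fitted curves as geometry. We have not decided whether Theorem 1 holds when every arc length is algebraic. Efficient recovery from binary labels alone also remains open.

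## References

[1] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017.

[2] J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 1971.

[3] D. Blázquez-Sanz, G. Casale, J. Freitag, J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384.

[4] S. Chen, L. Luo, J. Yang, C. Gong, J. Li, H. Huang. Curvilinear distance metric learning. *NeurIPS*, 2019.

[5] A. Dimca. *Singularities and Topology of Hypersurfaces*. Springer, 1992.

[6] R. Farouki, T. Sakkalis. Pythagorean hodographs. *IBM J. Res. Dev.*, 1990.

[7] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

[8] Ž. Kereta, T. Klock, V. Naumova. Nonlinear generalization of the monotone single index model. *Inf. Inference*, 2021.

[9] M. Kleindessner, U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.

[10] E. Kolchin. Algebraic groups and algebraic dependence. *Amer. J. Math.*, 1968.

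[11] B. Mason, L. Jain, R. Nowak. Learning low-dimensional metrics. *NeurIPS*, 2017.

[12] A. Ostrowski. Sur les relations algébriques entre les intégrales indéfinies. *Acta Math.*, 1946.

[13] J. V. Pereira, L. Pirio. *An Invitation to Web Geometry*. arXiv:1107.0595.

[14] G. Roeder, L. Metz, D. Kingma. On linear identifiability of learned representations. *ICML*, 2021.

[15] T. L. Saidi, A. Kuchibhotla. Locally linear generalized single index regression. arXiv:2611.22011.

[16] B. Shapiro, G. Tahar. Plane rectifiable curves: old and new. arXiv:2605.09626.

[17] S. Syrota et al. Identifying metric structures of deep latent variable models. arXiv:2502.13757.

[18] G. Tatli et al. Metric learning in an RKHS. arXiv:2508.04476.

[19] N. Verma, K. Branson. Sample complexity of learning Mahalanobis distance metrics. *NeurIPS*, 2015.

[20] Y. Wu, M. Maggioni. Conditional regression for the nonlinear single-variable model. arXiv:2411.09686.

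[21] O. Zariski. A theorem on the Poincaré group of an algebraic hypersurface. *Ann. of Math.*, 1937.

[22] J. Zhou, D. Klindt. Complete or sparse: a tale of two identifiabilities. arXiv:2610.20851.

[23] R. Zimmermann et al. Contrastive learning inverts the data generating process. *ICML*, 2021.

# Supplementary Material

## A Independence of the Features

For a curve $\theta$, let $\Gamma(\theta)$ be the Zariski closure of $\{L(t)\}$ in the complex projective space of hyperplanes. It is an irreducible algebraic curve.

**Lemma 1.** *If $\Gamma(\theta)=\Gamma(\eta)$, then $\theta$ and $\eta$ are the same curve.*

*Proof.* Rotate so that both leading coefficients have nonzero first entry, and write $\theta^{(1)}$ for the first coordinate. Put $\nu=\theta'/\theta^{(1)\prime}$ and $h=\langle\theta,\nu\rangle$. These are affine coordinates of $L(t)$, so $K=\mathbb R(\nu,h)\subset\mathbb R(t)$ is the real function field of $\Gamma(\theta)$.

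At $t=\infty$ the function $h$ has a pole and $\nu$ is finite. At a finite complex $t$, the pole order of $h$ is at most the largest pole order in $\nu$. Thus $t=\infty$ is the only place of $\mathbb R(t)$ over its restriction to $K$, and this restriction is characterized by $\Gamma(\theta)$ alone.

Let $\bar\theta$ be the trace of $\theta$ from $\mathbb R(t)$ to $K$, divided by the degree of the extension. It has poles only at that place, so it is a polynomial in $t$. The trace is $K$-linear and commutes with derivations. Hence $\bar\theta$, like $\theta$, satisfies $\langle\bar\theta,\nu\rangle=h$ and $d\bar\theta=\nu\,d\bar\theta^{(1)}$. The difference $e=\theta-\bar\theta$ therefore satisfies
$$e\perp\theta',\qquad e'\parallel\theta'. \tag{3}$$
So $\|e\|^2$ is constant, and the real polynomial $e$ is constant. It follows that $\theta\in K^d$, and $K=\mathbb R(t)$ by properness.

The same holds for $\eta$. The two parameters thus differ by a real Möbius map fixing $\infty$, which is affine. After this substitution, $e=\theta-\eta$ satisfies Eq. (3), so it is a constant vector orthogonal to $\theta'=\eta'$. Both curves pass through the origin, so $\langle e,\theta\rangle=\langle e,\eta\rangle=0$. Hence $e=0$. ∎

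**Good planes.** Fix distinct curves $\theta_1,\dots,\theta_n$. Intersecting hyperplanes with an affine plane $\Pi\subset\mathbb R^d$ projects $\Gamma(\theta_i)$ to a curve $\Gamma_i$ of lines in the complex projective completion $\Pi_{\mathbb C}$. A general $\Pi$ has the following properties, and we call such planes *good*. For $d=2$ we take $\Pi=\mathbb R^2$.

First, $\Pi$ lies in no member of $\Gamma(\theta_i)$, and the $\Gamma_i$ are pairwise distinct. This follows from Lemma 1, since a general projection separates distinct irreducible curves.

Second, let $\theta_i$ have degree $c$. In suitable affine coordinates on $\Pi$,
$$E_i=e_0(t)-x_1e_1(t)-x_2e_2(t),\qquad \deg e_0=2c-1,\quad\deg e_1=c-1>\deg e_2\ge0 .$$
As homogeneous coordinates, the $e_k$ vanish at $t=\infty$ to orders $0,c,b$ with $c<b<2c$. So $\Gamma_i$ is not a line. It is not a conic either, since a parametrized conic has orders $0,k,2k$.

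From now on we divide the $e_k$ by their greatest common divisor and write $\widehat E_i$ for the result. This polynomial is irreducible, its leading coefficient in $t$ is constant, and $T_i|_\Pi$ is one of its roots.

Let $\Sigma_i\subset\Pi_{\mathbb C}$ be the dual curve of $\Gamma_i$. By biduality, the $\Sigma_i$ are irreducible, distinct and of degree at least three. For general $t$, the equations $\widehat E_i=\partial_t\widehat E_i=0$ define a point $\sigma_i(t)\in\Sigma_i$ with tangent line $L_i(t)\cap\Pi_{\mathbb C}$.

Outside a set $\Omega_i$ consisting of $\Sigma_i$, the line at infinity and finitely many other lines, the roots of $\widehat E_i(\cdot,x)$ are simple and are not roots of $P_i$. So $\varphi_i|_\Pi$ continues analytically along every path avoiding $\Omega_i$. Put $\Omega=\bigcup_i\Omega_i$.

**Lemma 2.** *Let $U,V$ be balls of points regular for all the curves.*

*(a) In a good plane, all but finitely many lines $\lambda$ meeting $U$ have the following property: the $\varphi_i$ that are nonconstant on $\lambda\cap U$ are independent there modulo affine functions.*

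*(b) The $\varphi_i$ are independent modulo affine functions on $U$, and on its nonempty sections by good planes. For $t$ in a dense open subset of $T_i(U)$, the $\varphi_j$ with $j\ne i$ are independent modulo affine functions on $L_i(t)\cap U$.*

*(c) Let $R=(x-y)^\top A(x-y)+\sum_jr_j\Delta_j^2$ with $A$ symmetric. If $\partial_x\partial_yR=0$ on $U\times V$, then $A=0$ and all $r_j=0$.*

*Proof.* (a) Choose a finite set $\mathcal B$ containing the singular points of $\Omega$. Enlarge it so that each point of $\Sigma_i\setminus\mathcal B$ is $\sigma_i(t)$ for a general $t$ as above with $P_i(t)\neq0$. Exclude the following finitely many lines:

- the lines contained in $\Omega$;
- the lines through two points of $\mathcal B$;
- the members of any $\Gamma_i$ that meet $\mathcal B$;
- the singular points of any $\Gamma_i$.

Every other line $\lambda$ meets each $\Sigma_i$ transversally at some point outside $\mathcal B$. Indeed, if $\lambda$ contains $b\in\mathcal B$, it is tangent to no branch of $\Sigma_i$. Its intersection multiplicity at $b$ is then $\operatorname{mult}_b\Sigma_i<\deg\Sigma_i$, which leaves a transversal intersection elsewhere. If $\lambda$ misses $\mathcal B$, it has at most one tangency, of multiplicity two. Since $\deg\Sigma_i\ge3$, a transversal intersection again remains.

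Suppose $\sum_ja_j\varphi_j$ is affine on $\lambda\cap U$ and $\varphi_i$ is nonconstant there. Let $p=\sigma_i(t_*)$ be such an intersection. Then $p$ is finite and lies outside $\Omega_j$ for every $j\ne i$.

With an affine coordinate $s$ on $\lambda$, write $\widehat E_i=\alpha(t)-s\beta(t)$. Then $T_i$ is a local inverse of $\varrho=\alpha/\beta$. Transversality gives $\beta(t_*)\ne0$, and $\partial_t\widehat E_i=0$ gives $\varrho'(t_*)=0$. Continue the relation in the variable $t=T_i$ toward $t_*$, avoiding the finitely many other singular parameters. The derivatives $d\varphi_j/ds$ with $j\ne i$ stay bounded, whereas
$$d\varphi_i/ds=\pm\sqrt{P_i(t)}/\varrho'(t)\to\infty .$$
Hence $a_i=0$.

(b) If $\varphi_j$ is constant on $\lambda\cap U$, then $\lambda\in\Gamma_j$. A general line belongs to no $\Gamma_j$, and all but finitely many members of $\Gamma_i$ belong to no other $\Gamma_j$. Apply (a) to these lines, using the density of good planes.

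(c) For $y,y'\in V$, the function $R(x,y)-R(x,y')$ is constant in $x$. Modulo affine functions of $x$, it equals $-2\sum_jr_j(\varphi_j(y)-\varphi_j(y'))\varphi_j(x)$. By (b), every $r_j$ vanishes. Then $A=0$ as well. ∎

**Lemma 3.** *If $\sum_ja_j\varphi_j$ is Nash on a ball $U$ of regular points, then $a_i=0$ for every transcendental $\theta_i$.*

*Proof.* We use Zariski's theorem ([21]; [5, Ch. 4]): if a line $\lambda$ meets a reduced curve $Z\subset\mathbb{CP}^2$ in $\deg Z$ distinct points, then $\pi_1(\lambda\setminus Z)\to\pi_1(\mathbb{CP}^2\setminus Z)$ is surjective.

Work in a good plane meeting $U$. The function $\chi=\sum_{j\ne i}a_j\varphi_j$ continues analytically outside $Z=\bigcup_{j\ne i}\Omega_j$. The lines not transversal to $Z$ lie in the curves $\Gamma_j$, $j\neq i$, or in finitely many pencils. So a general member of $\Gamma_i$ is transversal to $Z$.

Choose $x_0\in(\Pi\cap U)\setminus Z$ whose level line $\lambda$ of $\varphi_i$ is such a member. Since $\varphi_i$ is constant on $\lambda\cap U$, the germ $\chi|_\lambda$ is algebraic. By Zariski's theorem, every branch of $\chi$ at $x_0$ is obtained by continuation within $\lambda$. These branches therefore take finitely many values at $x_0$. The differential $d\chi$ is algebraic and has finitely many branches, so $\chi$ itself has finitely many.

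Now take a line $\mu\subset\Pi$ through $x_0$ on which $T_i$ is nonconstant. On $\mu$, the function $\chi$ is a primitive of an algebraic function and has finitely many branches. All its periods therefore vanish, and it is algebraic. Thus $a_i\,\ell_i\circ T_i$ is algebraic on $\mu$, which forces $a_i=0$. ∎

**Lemma 4.** *A curve whose polynomial $P$ has no repeated root is transcendental. A model containing a curve has a boundary pair for every $\tau>0$.*

*Proof.* If $\ell$ is algebraic, taking its trace to $\mathbb C(t,\sqrt P)$ gives $\ell=r\sqrt P+\text{const}$ with $r$ rational. Then $2r'P+rP'=2P$. Since the roots of $P$ are simple, this equation excludes poles of $r$ and forces $r$ to vanish at each root of $P$. Comparing degrees gives $\deg r=1$, whereas $P$ has at least two roots.

For the second claim, choose $v$ with positive inner product with the leading coefficient of $\theta_1$, and such that $\rho v$ is regular for all large $\rho$. The derivative of each $\varphi_j(\rho v)$ is semialgebraic in $\rho$, so it eventually has constant sign. Because $\sup_t\langle v,\theta_1(t)\rangle=\infty$, the minimizer $T_1(\rho v)$ is unbounded. Hence $\varphi_1(\rho v)$ is unbounded, with eventually nonzero derivative. For large $\rho_0$, Eq. (2) now shows that $D(\rho_0v,\rho v)$ increases from $0$ to $\infty$ on $\rho\ge\rho_0$. Its derivatives in $\rho$ and $\rho_0$ are nonzero for $\rho>\rho_0$. ∎

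## B Proof of Theorem 1 (Binary Labels)

We need one more lemma. Part (a) is the Ostrowski–Kolchin theorem [10, 12]. Part (b) is an Ax–Schanuel statement for integrals (compare [3]), which we prove by Ax's method [2].

**Lemma 5.** *Let $W\subset\mathbb R^k$ be open and connected, and let $K$ be the fraction field of its Nash functions. Let $u_1,\dots,u_r$ be analytic on $W$, with Nash partial derivatives, and independent modulo $K$.*

*(a) The $u_j$ are algebraically independent over $K$.*

*(b) Let $H\subset W$ be a connected analytic graph of dimension $k-1$ contained in no algebraic hypersurface. Then restriction embeds $K$ in the fraction field $\mathfrak M$ of analytic functions on $H$. The $u_j|_H$ generate an extension of $K$ of transcendence degree $\rho\ge r-1$.*

*Proof of (b).* A nonzero Nash function cannot vanish on $H$. Otherwise the constant term of its minimal polynomial, with denominators cleared, would vanish there too. This gives the embedding.

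Let $z_1,\dots,z_k$ be the coordinates. In the space of Kähler differentials of $\mathfrak M$ over $\mathbb R$, the $dz_a$ and $du_j$ span a subspace of dimension $k+\rho$. It contains the forms
$$\eta_j=du_j-\sum_a(\partial_au_j)\,dz_a .$$
The $k-1$ coordinate derivations $\delta_b$ of $H$ define independent functionals on this subspace. By the chain rule, they annihilate every $\eta_j$. So the $\eta_j$ span at most $\rho+1$ dimensions.

Suppose $\rho\le r-2$. Take a shortest relation $\sum_ja_j\eta_j=0$ over $\mathfrak M$ with one coefficient equal to $1$. Each $\eta_j$ is closed and is annihilated by $\delta_b$, so its Lie derivative along $\delta_b$ vanishes. Hence $\sum_j(\delta_ba_j)\eta_j=0$. By minimality, all $a_j$ are real constants.

Put $u=\sum_ja_ju_j$ and $v=u|_H$. Then $dv=\sum_a(\partial_au)\,dz_a$. So $v$ is algebraic over $K$, and the extension of $\partial_a$ to $K(v)$ sends $v$ to $\partial_au\in K$. The normalized trace of $v$ is therefore an element of $K$ with the same partial derivatives as $u$. This gives $u\in K$, a contradiction. ∎

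*Proof of Theorem 1.* Put $F=D-\tau$ and $G=\widetilde D-\widetilde\tau$. Near $(x_0,y_0)$, the set $\{F=0\}$ is an analytic hypersurface whose two projections to $\mathbb R^d$ are submersions. It therefore contains nearby pairs that are regular for both models.

Take a small product $W=U\times V$ of balls of regular points around such a pair, and a connected graph $H\subset\{F=0\}\cap W$ of dimension $2d-1$. The function $F$ changes sign across $H$ and the labels agree. By continuity, $G=0$ on $H$.

List the distinct curves of both models together, with weight zero where a curve is absent. Let $\theta_1,\dots,\theta_r$ be the transcendental ones, with $w_1>0$, and set $\kappa=\widetilde w_1/w_1$. It suffices to prove
$$G=\kappa F\quad\text{on some product of balls in }W. \tag{4}$$
Indeed, Lemma 2(c) then gives $\widetilde w_j=\kappa w_j$ and $\widetilde M=\kappa M$, and consequently $\widetilde\tau=\kappa\tau$.

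*(case-1). $H$ lies in no algebraic hypersurface.* Let $K$ be as in Lemma 5. By Lemma 3, applied with $y$ fixed, $\Delta_1,\dots,\Delta_r$ are independent modulo $K$. The remaining $\Delta_j$ belong to $K$. Thus $F$ and $G$ are obtained by substituting $X_j=\Delta_j$ in
$$f=\sum_{j\le r}w_jX_j^2+a,\qquad g=\sum_{j\le r}\widetilde w_jX_j^2+\widetilde a,\qquad a,\widetilde a\in K .$$
Both lie in the prime ideal $\mathfrak p\subset K[X_1,\dots,X_r]$ of relations among the $\Delta_j|_H$. By Lemma 5(b), $\mathfrak p$ has height one, so it is principal.

Its generator divides $f$. The leading coefficient of $f$ in $X_1$ is a nonzero constant, so the generator involves $X_1$. But $g-\kappa f\in\mathfrak p$ does not involve $X_1$. Hence $g=\kappa f$, which is Eq. (4).

*(case-2). $H$ lies in an algebraic hypersurface.* Then $H$ is a Nash graph. Let $K_H$ be the fraction field of its Nash functions. Among the $\Delta_j|_H$ choose a basis $v_1,\dots,v_q$ of their span modulo $K_H$. Write $\Delta_j|_H=\Lambda_j(v)+b_j$, with real linear forms $\Lambda_j$ and $b_j\in K_H$.

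By Lemma 5(a) on $H$, the $v_l$ are algebraically independent over $K_H$. The quadratic part of $F|_H=0$ therefore gives $\sum_jw_j\Lambda_j^2=0$. The weights are nonnegative, so $\Lambda_1=0$ and $\Delta_1|_H$ is Nash.

Consider the map $(T_1(x),T_1(y)):H\to\mathbb R^2$. If it had rank two somewhere, a local Nash section would make $\ell_1(t)-\ell_1(t')$ algebraic on an open set. This is impossible. Both components are submersions, so after shrinking $W$,
$$H=\{T_1(y)=h(T_1(x))\}$$
for an analytic diffeomorphism $h$. Thus $F$ and $G$ vanish on $(L_1(t)\cap U)\times(L_1(h(t))\cap V)$ for all $t$ in an interval.

Choose $t$ so that Lemma 2(b) applies to both factors. For $y,y'$ in the second factor, the identity $F(x,y)=F(x,y')$ says that
$$\sum_{j\ne1}w_j\,(\varphi_j(y)-\varphi_j(y'))\,\varphi_j(x)$$
is affine on the first factor. Its coefficients therefore vanish. No $\varphi_j$ with $j\ne1$ is constant on the second factor, so $w_j=0$ for $j\neq1$.

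For every $t$ in the interval, $(x-y)^\top M(x-y)$ is now constant on the corresponding product. Since $M\succeq0$, the kernel of $M$ contains $\theta_1'(t)^\perp$. These hyperplanes vary with $t$, so $M=0$.

The last two paragraphs apply equally to $G$. Hence $F=w_1\Delta_1^2-\tau$ and $G=\widetilde w_1\Delta_1^2-\widetilde\tau$. So $G-\kappa F$ is a constant that vanishes on $H$, which proves Eq. (4). ∎

## C Proof of Theorem 2 (Triplets)

Shrink $U,V$ to balls that are regular for both models. List the curves together as before, with $w_1>0$, and put $R=\widetilde D-(\widetilde w_1/w_1)D$. This function does not involve $\theta_1$.

If $\nabla_yD$ and $\nabla_y\widetilde D$ were independent somewhere, the models would order an open set of triplets oppositely. Hence
$$d_yR\wedge d_yD=0. \tag{5}$$

Restrict $y$ to a good plane $\Pi$ meeting $V$. The surface $Y=\{(t,y):\widehat E_1(t,y)=0\}$ is irreducible. We can therefore continue Eq. (5) on $Y$ to a neighborhood of a general point of the curve $Y_0=\{(t,\sigma_1(t))\}$. There $Y$ is smooth, $\varphi_1=\ell_1(t)$ is holomorphic on $Y$, and the other features are holomorphic in $y$.

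Put $\omega=e_1(t)\,dy_1+e_2(t)\,dy_2$, so that $d\varphi_1=\ell_1'(t)\,\omega/\partial_t\widehat E_1$. Multiply the coefficient of $dy_1\wedge dy_2$ in Eq. (5) by $\partial_t\widehat E_1$, and pass to $Y_0$. This gives $\Delta_1\,d_yR\wedge\omega=0$ along an arc of $\Sigma_1$. The kernel of $\omega$ is tangent to $\Sigma_1$, and $\Delta_1\ne0$ for a dense set of $x$. So $R(x,\cdot)$ is constant along $Y_0$ for every $x\in U$.

Suppose $R(x,\cdot)$ is nonconstant on $\Pi\cap V$ for some $x$, and hence for an open set of $x$. Fix such an $x$. Near a general point of $Y_0$ we can write $R=\text{const}+\zeta^k$, where $k\ge1$ and $\zeta$ is a local coordinate on $Y$ defining $Y_0$. Eq. (5) gives $d\zeta\wedge dD=0$, so $D$ is constant along $Y_0$ too.

The derivative of $D$ along $Y_0$ thus vanishes for an open set of $x$. As a function of $x$, this derivative is an affine function plus a combination of the $\varphi_j(x)$. The coefficient of $\varphi_1(x)$ is $-2w_1\ell_1'(t)\ne0$. Taking real and imaginary parts contradicts Lemma 2(b).

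Therefore $R(x,\cdot)$ is constant on every good section of $V$, and $\nabla_yR=0$. Lemma 2(c) gives proportionality. The ratio is positive because $\widetilde D\not\equiv0$. ∎

## D Proof of Theorem 3 (Estimation Bound)

Near a tensor in $\mathcal G$ and a regular pair, $D$ is jointly analytic in the tensor and the pair, since the nonzero leading coefficients keep all minimizers bounded. We first prove an infinitesimal form of Theorem 1.

**Lemma 6.** *Let $\mathcal M\in\mathcal G$, and let $H$ be any piece of $\{D=\tau\}$ around a boundary pair. Then the gradients $\nabla_{\mathcal M}D(z)$, $z\in H$, span $\mathbb R^{m\times d\times c}$.*

*Proof.* Shrink $H$ to a connected graph in a product $U\times V$ of balls of regular points. Let a dot denote the derivative in a direction $(\dot\theta_i)$ orthogonal to all these gradients. Then
$$\dot D=\sum_i\big(\dot w_i\Delta_i^2+2w_i\Delta_i\dot\Delta_i\big)$$
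vanishes on $H$. The functions
$$\dot\varphi_i=\dot\ell_i(T_i)-\sqrt{P_i(T_i)}\;\dot E_i/\partial_tE_i \tag{6}$$
have Nash partial derivatives.

All $m\ge2$ curves are transcendental by Lemma 4. Case-2 of Appendix B forces a single curve, so $H$ lies in no algebraic hypersurface. Extend $\Delta_1,\dots,\Delta_m$ to a basis of $\operatorname{span}(\Delta_i,\dot\Delta_i)$ modulo $K$. By Lemma 5(b), the ideal of relations on $H$ is generated by the irreducible quadric $\sum_iw_iX_i^2-\tau$. The polynomial representing $\dot D$ has degree at most two, and its quadratic coefficients are real constants. Hence
$$\dot D=\kappa(D-\tau)\quad\text{on }U\times V,\qquad\kappa\in\mathbb R. \tag{7}$$

Subtract Eq. (7) at $(x,y')$ from Eq. (7) at $(x,y)$. This shows that
$$\sum_iw_i(\varphi_i(y)-\varphi_i(y'))\,\dot\varphi_i\in\operatorname{span}(1,\varphi_1,\dots,\varphi_m)\quad\text{on }U.$$
The coefficient vectors span $\mathbb R^m$ by Lemma 2(b), so each $\dot\varphi_i$ lies in this span.

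Fix $i$ and drop the index. On $L(t)\cap U$, Eq. (6) is a constant plus a nonzero multiple of the ratio of the affine functions
$$\dot E=\langle\dot\theta,\theta'\rangle+\langle\theta-x,\dot\theta'\rangle,\qquad \partial_tE=P+\langle\theta-x,\theta''\rangle .$$
For all but finitely many $t$, the denominator is nonconstant on $L(t)$. If the ratio were nonconstant, it would have a finite pole on a general line in $L(t)$ meeting $U$. However, every $\varphi_j$ stays bounded when continued along a line toward a finite point, because $E_j$ has constant leading coefficient in $t$. So $\dot E=a(t)\,\partial_tE$ on $L(t)$.

Taking $x=\theta(t)$ gives $a=\langle\dot\theta,\theta'\rangle/P$. The remaining terms give $\dot\theta'-a\theta''\parallel\theta'$. Thus the rational function $e=\dot\theta-a\theta'$ satisfies Eq. (3), and $\|e\|^2$ is constant. Since $\dot\theta(0)=0$, we have $a(0)=0$ and $e(0)=0$. Therefore $\dot\theta=a\theta'$.

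As $\theta'$ has no complex zero, $a$ is a polynomial. Comparing degrees gives $a=\alpha t$. The variation is thus a rescaling of the parameter, so $\dot\varphi_i=0$ and $\dot w_i=2\alpha_i\ell_i(1)\|\theta_i'(1)\|$. Eq. (7) and Lemma 2(c) give $\dot w_i=\kappa w_i$ and then $\kappa\tau=0$. Hence every $\alpha_i$ vanishes, and the direction is zero. ∎

*Proof of Theorem 3.* We work inside a neighborhood where the density is bounded below, and write $D$ for the true squared distance.

First consider tensors near $\mathcal M^*$. By Lemma 6, there are boundary pairs $z_1,\dots,z_p$ whose gradients $g_k$ form a basis. Choose $\gamma>0$ such that $\max_k|\langle g_k,\xi\rangle|\ge2\gamma\|\xi\|$ for all $\xi$. Choose balls $B_k\ni z_k$ and an open ball $\mathcal O$ about $\mathcal M^*$ such that $\|\nabla_{\mathcal M}D_{\mathcal M}(z)-g_k\|\le\gamma$ on $\mathcal O\times B_k$.

For small $\epsilon$, each of the $2p$ sets $\{z\in B_k:0<\pm(D(z)-\tau)<\epsilon\}$ has probability at least $c_1\epsilon$. Except with probability $2pe^{-c_1N\epsilon}$, each contains a sample. In that event, any consistent $\mathcal M=\mathcal M^*+\xi\in\mathcal O$ satisfies
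$$|\langle g_k,\xi\rangle|\le\epsilon+\gamma\|\xi\|\quad\text{for all }k,$$
so $\|\xi\|\le\epsilon/\gamma$. We apply this argument at each of the finitely many tensors in $[\mathcal M^*]$.

Now let $\mathcal M\in\mathcal K$ lie outside all these balls. By Theorem 1, its labels are wrong on a set of positive measure in our neighborhood. The level sets of both distances are null, by analyticity and Lemma 2(c). So there is a pair, regular for both models, at which $(D-\tau)(D_{\mathcal M}-\tau)<0$.

This inequality persists on a ball of pairs and a neighborhood of $\mathcal M$. By compactness, finitely many such neighborhoods cover the rest of $\mathcal K$. Except with probability $C_2e^{-c_2N}$, each corresponding ball of pairs contains a sample, and none of these tensors is consistent.

Take $\epsilon$ to be a large constant times $\log(2/\delta)/N$. If this value is not small, the claim holds after enlarging $C$, because $\mathcal K$ is bounded. ∎

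## E Proof of Theorem 4 (Algorithm)

Almost surely $\Pi$ is good. Let $A(z)$ be the $n\times n$ matrix with entries $A_{ki}(z)=\partial_{u_0+zu_1}^{k+1}\psi_i(x_0)$.

Analytic functions on an interval that are independent modulo affine functions have linearly independent second derivatives. The Wronskian of those derivatives then has only isolated zeros. Apply this fact, Lemma 2(a) and Fubini's theorem to the lines parallel to $u_0$. It follows that $A(0)$ is almost surely invertible.

Almost surely there is also a real $z_i$ such that $u_0+z_iu_1$ is tangent to the level line of $\varphi_i$ through $x_0$. The $i$-th column of $A(z_i)$ is zero. The same Wronskian argument, applied to the level lines of $\varphi_i$, shows that the other columns are almost surely independent. So $\ker A(z_i)$ is the $i$-th coordinate axis.

By Eq. (2), $C$ has rank at most $n$ and its leading block is $A(0)A(0)^\top$. Step 1 therefore finds $n$, and $O=S^{-1}A(0)$ is orthogonal. Eq. (2) also gives $g=A(0)\psi$, where $\psi=(\psi_1,\dots,\psi_n)^\top$. Hence
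$$\Phi=O\psi,\qquad J(z)=A(z)O^\top .$$
The polynomial $\det J$ is nonzero, of degree at most $\sum_{k=1}^n(k+1)=n(n+3)/2$. At its root $z_i$, Step 3 yields $f=\pm\psi_i$. This function has straight level sets and passes Step 4.

Conversely, a retained $f$ almost surely satisfies the equation of Step 4 identically. It is nonconstant by Lemma 2(b), and the equation says that its level curves have zero curvature. So $f$ is constant on infinitely many lines of $\Pi$. One of them satisfies Lemma 2(a) and belongs to at most one $\Gamma_j$. Therefore $f$ is a multiple of a single $\psi_j$, and the factor is $\pm1$ because $\|O^\top v\|=1$.

Forming $J$ takes $O(m^3)$ derivatives, and the other steps take fewer. Apart from the root computation, the remaining work is linear algebra and polynomial interpolation. ∎

## F Proof of Theorem 5 (Analytic Measurers)

We use the converse of Abel's theorem [13, Ch. 4] in the following form. *Consider $k$ pairwise transversal germs of foliations by lines at a point of $\mathbb C^2$. Suppose each carries a nonzero closed 1-form vanishing on its leaves, and these forms sum to zero. Then the $k$ germs of dual curves lie on an algebraic curve of degree $k$, and the forms are induced by one rational differential on it.*

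Group the non-straight measurers of both models by foliation, and let $R_\alpha$ be the contribution of group $\alpha$ to $D-\widetilde D$. Write $(x-y)^\top(M-\widetilde M)(x-y)$ as a signed sum of squares of independent linear forms, and treat each square as a further $R_\alpha$. Then $\sum_\alpha R_\alpha=0$. Discard the terms that vanish identically, and suppose that $k\ge1$ terms remain.

Write $R_\alpha=r_\alpha(T_\alpha(x),T_\alpha(y))$, where $T_\alpha$ defines the foliation. Since $r_\alpha$ is nonzero, symmetric and zero on the diagonal, $\partial_1\partial_2r_\alpha\not\equiv0$. Restrict to a general plane, and fix a general point $y$ in it. For each direction $v$, the closed forms
$$\omega_\alpha^v=\partial_1\partial_2r_\alpha(T_\alpha(x),T_\alpha(y))\;\partial_vT_\alpha(y)\;dT_\alpha(x)$$
sum to zero. The form $\omega^v_\alpha$ vanishes exactly when $v$ is tangent to the leaf of $\alpha$ through $y$.

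For general $v$, the converse of Abel's theorem gives a curve of degree $k$ and a rational differential inducing all $\omega_\alpha^v$. This curve is the Zariski closure of the $k$ germs, so it does not depend on $v$. By linearity in $v$, such a differential exists for every $v$.

Take $v$ tangent to the leaf of $\alpha$. The differential then vanishes on germ $\alpha$ and on no other germ. Distinct germs therefore lie on distinct irreducible components, and all $k$ components are lines.

Each remaining family of hyperplanes thus cuts a general plane in a pencil, and so is itself contained in a pencil. Its members are either parallel or share an axis of codimension two. In the second case, a curve meeting them orthogonally is a circular arc about the axis. Its feature is then an affine function of the angle about that axis.

Hence $R_\alpha=a_\alpha(f_\alpha(x)-f_\alpha(y))^2$, where the $f_\alpha$ are angles about distinct axes or independent linear forms. These functions are independent modulo constants, because the gradient of an angle is a rational function that is unbounded exactly near its own axis. The argument of Lemma 2(c) gives $a_\alpha=0$ for all $\alpha$, a contradiction. So every $R_\alpha$ vanishes.

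Finally, the partial sum over a nonempty group of measurers is nonzero. Every foliation therefore occurs in both models. ∎
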